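# The critical tolerance of the self-adaptive Tseng method for hierarchical variational inequality problems on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** The regularized Tseng method of Ansari, Babu and Uddin selects its stepsizes by a local test with a tolerance $\nu\in(0,1)$. We study the critical tolerance below which all bounded runs converge, the upper-level vector field being continuous and strongly monotone. It is zero on every nonflat symmetric Hadamard manifold of rank at least two, including the positive definite matrices of order at least two. On these manifolds, the critical tolerance for runs that stay within distance $D\ge1$ of the solution has exact order $D^{-1/2}$. On all other symmetric Hadamard manifolds it is at least $1/\sqrt2$. Among Hadamard manifolds with sectional curvature in $[-b^2,-a^2]$, the smallest critical tolerance is exactly $\sqrt{a/b}$, and an explicit four-dimensional manifold attains it.

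**Mathematics Subject Classification** 47H05 · 47J25 · 49J40 · 53C20

## 1 Introduction

Many splitting methods have been carried over from Hilbert spaces to Hadamard manifolds since Németh [15] introduced variational inequalities, and Li et al. [11] studied inclusion problems, in this setting.

Let $A$ be a maximal monotone vector field and $B$ a monotone Lipschitz vector field on a Hadamard manifold $\mathbb M$. Put $\mathbb S=(A+B)^{-1}(\mathbf 0)$. For a strongly monotone vector field $F$, the hierarchical variational inequality problem (in short, HVIP) reads

$$\text{find }\bar x\in\mathbb S\text{ such that }\langle F(\bar x),\exp_{\bar x}^{-1}x\rangle\ge0,\quad\forall x\in\mathbb S.\tag{1}$$

Hieu et al. [7] solved (1) in Hilbert spaces by regularizing Tseng's method [18]. Versions of Tseng's method on manifolds were proposed by Chen et al. [3] and Khammahawong et al. [9]. Ansari, Babu and Uddin [1] combined these ideas with the stepsize rule of Liu and Yang [12], which replaces the Lipschitz constant of $B$ by a local test with a tolerance $\nu$. Their Theorem 4.6 asserts convergence for every $\nu\in(0,1)$ when $F$ is globally Lipschitz.

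For $A=\mathbf0$ and without regularization, the iteration is the corrected extragradient method of Zhang et al. [19]. For curvature in $[-b^2,0]$, the analyses in [8, 14, 19] reduce its stepsize by a factor of order $(bD\coth bD)^{-1/2}$ on a region of size $D$. Criscitiello and Boumal [4] showed that curvature raises the oracle complexity of convex minimization. These results do not decide whether a self-adaptive rule finds a safe stepsize by itself.

We determine how large $\nu$ may be. We require $F$ to be only continuous and strongly monotone, since the basic choice $F(x)=-\exp_x^{-1}o$ is not globally Lipschitz on hyperbolic space. Let $\nu_c(\mathbb M,D)$ be the critical tolerance for runs that stay within distance $D$ of the solution, where $D=\infty$ stands for all bounded runs. For symmetric Hadamard manifolds we prove the following.

- In constant curvature, $\nu_c(\mathbb M,\infty)=1$. In rank one, $\nu_c(\mathbb M,\infty)\ge1/\sqrt2$.
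- In all other cases, $\nu_c(\mathbb M,D)$ has exact order $D^{-1/2}$ for $D\ge1$. Thus no tolerance is safe. The counterexamples have $A=\mathbf 0$, a smooth strictly monotone $B$, and an open set of initial points.

For curvature in $[-b^2,-a^2]$ we prove

$$\nu_c(\mathbb M,D)\ge\sqrt{\frac{a\coth aD}{b\coth bD}},$$

and we exhibit a manifold on which this cannot be improved by more than the factor $\coth bD$. For $D=\infty$ the bound is exact. We also show that [1, Theorem 4.6], with its original hypotheses, fails for every $\nu$.

The convergence result refines the comparison argument of [19] and treats the regularization in the manner of Maingé [13]. The main contribution is the construction of the examples. The first was suggested by the observation of Solodov and Svaiter [17] that uncorrected relative errors can destroy the convergence of the proximal point method.

The article is arranged as follows. Section 2 contains geometric tools. In Sect. 3 we recall the algorithm and prove the convergence result. In Sect. 4 we turn periodic orbits into stable counterexamples. Section 5 treats symmetric manifolds, and Sect. 6 treats pinched curvature.

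## 2 Tools from manifolds and preliminary lemmas

Throughout, $\mathbb M$ is a finite-dimensional Hadamard manifold, and $P_{y,x}$ is the parallel transport from $x$ to $y$ along the geodesic. A vector field $A$ is monotone if

$$\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\le0,\quad\forall u\in A(x),\ v\in A(y).$$

It is $\sigma$-strongly monotone if the right side can be replaced by $-\sigma d^2(x,y)$. A field $B$ is Lipschitz if $\|P_{y,x}B(x)-B(y)\|\le L\,d(x,y)$ for some $L$.

For an endomorphism $J$ of a tangent space, not necessarily symmetric, $J>0$ means that $\langle Jv,v\rangle>0$ for all $v\ne\mathbf0$. A smooth field $B$ is monotone if $\nabla B\ge0$, strictly monotone if $\nabla B>0$, and Lipschitz if $\nabla B$ is bounded. The covariant derivative of a Killing field is skew-symmetric.

A continuous monotone field on $\mathbb M$ is maximal monotone [1, Lemma 3.12]. A maximal monotone field with domain $\mathbb M$ has closed graph [11].

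Whenever curvature bounds are used, $0\le a\le b$ and $b>0$. Expressions involving $a=0$ or $D=\infty$ are understood as limits.

**Proposition 2.1** [16, Hessian comparison] *If the sectional curvature lies in $[-b^2,-a^2]$ and $r=d(\cdot,z)$, then the eigenvalues of $\operatorname{Hess}r$ on $(\operatorname{grad}r)^\perp$ lie in $[a\coth ar,\ b\coth br]$.*

The next two lemmas extend and modify monotone fields.

**Lemma 2.2** *Let the curvature of $\mathbb M$ be bounded below, and let $\mathbb L\subseteq\mathbb M$ be a complete connected totally geodesic submanifold. Let $V$ be a smooth field on a neighborhood in $\mathbb L$ of a closed ball $Z$ of $\mathbb L$, with $\nabla V>0$ on $Z$. Then there is a smooth Lipschitz field $B$ on $\mathbb M$ with $\nabla B>0$ everywhere and $B=V$ on $Z$.*

*Proof* Let $Z$ have center $o$ and radius $R$, and let $d_{\mathbb L}$ be the distance to $\mathbb L$. The function $d_{\mathbb L}^2$ is smooth. Along $\mathbb L$, its gradient vanishes and its Hessian is twice the normal projection. Extend $V$ smoothly, add a large multiple of $\operatorname{grad}d_{\mathbb L}^2$, and cut off away from $Z$. This gives a compactly supported field $V_1$ with $V_1=V$ on $Z$ and $\nabla V_1>0$ on a neighborhood $U$ of $Z$ in $\mathbb M$. Put

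$$h=\sqrt{1+d_{\mathbb L}^2}-1+\varepsilon\left(\sqrt{1+d^2(\cdot,o)}-\sqrt{1+R^2}\right).$$

Then $h\le0$ on $Z$, $\operatorname{Hess}h>0$, and $\{h\le\varepsilon^2\}\subset U$ for small $\varepsilon>0$. The gradient of $h$ is bounded. So is its Hessian, by Proposition 2.1, because $d_{\mathbb L}^2$ is touched from above at each point by the squared distance to the projection of that point.

Let $\vartheta$ be smooth and nondecreasing, zero on $(-\infty,0]$, positive on $(0,\infty)$, and eventually constant. Set $B=V_1+\Lambda\vartheta(h)\operatorname{grad}h$. The derivative of the second term is bounded and nonnegative, and it is positive where $h>0$. It suffices to take $\Lambda$ so large that $\nabla B>0$ on the compact set $\operatorname{supp}V_1\cap\{h\ge\varepsilon^2\}$. $\square$

**Lemma 2.3** *Let $B$ be smooth with $\nabla B>0$, and let $J>0$ be an endomorphism of $T_p\mathbb M$. Then $B$ can be changed in an arbitrarily small neighborhood of $p$ so that $\nabla B(p)=J$, while smoothness, the value $B(p)$ and the property $\nabla B>0$ are kept.*

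*Proof* Take a smooth field $W$ with $W(p)=\mathbf0$ and $\nabla W(p)=J-\nabla B(p)$. Since $\int_0^\varepsilon ds/s=\infty$, there is a smooth $\vartheta:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes beyond $\varepsilon$, and satisfies $|s\vartheta'(s)|\le\varepsilon$. In normal coordinates on the $\varepsilon$-ball about $p$, the covariant derivative of $B+\vartheta(d(\cdot,p))W$ is $(1-\vartheta)\nabla B(p)+\vartheta J+O(\varepsilon)$. This is positive for small $\varepsilon$. $\square$

## 3 The regularized method and a convergence result

We call the data *admissible* if the following conditions hold.

- (C1) $A$ is maximal monotone with domain $\mathbb M$, and $B$ is monotone and Lipschitz.
- (C2) $F$ is continuous and $\sigma$-strongly monotone, and (1) has a solution $\bar x$, necessarily unique.
- (C3) $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- (C4) $\lambda_0>0$, $q_n\ge0$ and $\sum q_n<\infty$.

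**Algorithm RT** [1, Algorithm 2]

Initialization: Choose $x_0\in\mathbb M$ and a tolerance $\nu\in(0,1)$.

Step 1. Find $y_n$ such that

$$\mathbf0\in A(y_n)+P_{y_n,x_n}\big(B(x_n)+\alpha_nF(x_n)\big)-\frac1{\lambda_n}\exp_{y_n}^{-1}x_n.\tag{2}$$

Step 2. Compute

$$x_{n+1}=\exp_{y_n}\big(\lambda_n(P_{y_n,x_n}B(x_n)-B(y_n))\big),\tag{3}$$

$$\lambda_{n+1}=\min\left\{\frac{\nu\,d(x_n,y_n)}{\|P_{y_n,x_n}B(x_n)-B(y_n)\|},\ \lambda_n+q_n\right\},\tag{4}$$

where a quotient with zero denominator is $+\infty$.

**Definition 3.1** A *run* is any sequence satisfying (2)–(4). Its *radius* is $\sup_n\max\{d(x_n,\bar x),d(y_n,\bar x)\}$. For $0<D\le\infty$, the *critical tolerance* $\nu_c(\mathbb M,D)$ is the supremum of those $\nu'\in[0,1]$ such that, for all admissible data, every run with tolerance $\nu<\nu'$ and radius less than $D$ converges to $\bar x$.

*Remark 3.2* The proof in [1] uses the inequality in its Remark 2.8. Applying that inequality to both $v$ and $-v$ gives $\exp_x^{-1}z=\exp_x^{-1}y+P_{x,y}\exp_y^{-1}z$. This yields the Euclidean law of cosines, so it holds for all $x,y,z$ only if $\mathbb M$ is flat. See [10] for related observations. We therefore need a different estimate.

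Define

$$\tau(D)=\sqrt{\frac{a\coth aD}{b\coth bD}}.$$

The derivative of $\log\tau^2$ is $2b/\sinh 2bD-2a/\sinh2aD\le0$. Thus $\tau$ is nonincreasing, with $\tau(0+)=1$ and $\tau(\infty)=\sqrt{a/b}$.

**Lemma 3.3** *Let the curvature lie in $[-b^2,-a^2]$, let $z\in\mathbb M$, and put $\Psi=(\cosh(a\,d(\cdot,z))-1)/a^2$. Suppose that $y$, $\exp_yu$ and $\exp_yw$ lie within distance $R$ of $z$, and that $\|w\|\le\theta\|u\|$ with $0\le\theta\le\tau(R)$. Then*

$$\Psi(\exp_yu)-\Psi(\exp_yw)\ge\frac{\sinh(a\|u\|)}{a\|u\|}\langle\operatorname{grad}\Psi(y),u-w\rangle+\frac12\left(1-\frac{\theta^2}{\tau(R)^2}\right)\|u\|^2.$$

*Proof* By Proposition 2.1, the eigenvalues of $\operatorname{Hess}\Psi$ on the ball of radius $R$ about $z$ lie between $1+a^2\Psi$ and $\tau(R)^{-2}(1+a^2\Psi)$. Put $s=\|u\|$, $k=\theta^2/\tau(R)^2$ and $Z(t)=\Psi(\exp_ytu)-\Psi(\exp_ytw)$. The ball is convex and $\Psi\ge0$, so

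$$Z''-a^2s^2Z\ge(1-k)s^2\quad\text{on }[0,1].$$

Since $Z(0)=0$, variation of constants gives

$$Z(1)=\frac{\sinh as}{as}Z'(0)+\int_0^1\frac{\sinh(as(1-t))}{as}(Z''-a^2s^2Z)\,dt.$$

The kernel is at least $1-t$, and the assertion follows. $\square$

**Theorem 3.4** *If the curvature of $\mathbb M$ lies in $[-b^2,-a^2]$, then $\nu_c(\mathbb M,D)\ge\tau(D)$ for $0<D\le\infty$.*

*Proof* Consider a run of radius $R<D$ with $\nu<\theta<\tau(D)$. Put $u_n=\exp_{y_n}^{-1}x_n$ and $w_n=\exp_{y_n}^{-1}x_{n+1}$. By (4), $\min\{\lambda_0,\nu/L\}\le\lambda_{n+1}\le\lambda_n+q_n$, so $\lambda_n$ has a positive limit. Hence

$$\|w_n\|\le\nu\frac{\lambda_n}{\lambda_{n+1}}\|u_n\|\le\theta\|u_n\|$$

for large $n$. From (2) and (3),

$$\lambda_n^{-1}(u_n-w_n)-\alpha_nP_{y_n,x_n}F(x_n)\in(A+B)(y_n).\tag{5}$$

Take $z=\bar x$ in Lemma 3.3. By monotonicity, the vector in (5) has nonnegative inner product with $\operatorname{grad}\Psi(y_n)$. Therefore, for some $c>0$ and all large $n$,

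$$\Psi(x_{n+1})\le\Psi(x_n)-c\|u_n\|^2-\alpha_n\beta_n,\tag{6}$$

where

$$\beta_n=\lambda_n\frac{\sinh(a\|u_n\|)}{a\|u_n\|}\langle\operatorname{grad}\Psi(y_n),P_{y_n,x_n}F(x_n)\rangle$$

is a bounded sequence.

Fix $\varepsilon>0$. We claim that there is $\kappa>0$ such that, for all large $n$,

$$\Psi(x_{n+1})\ge\varepsilon\ \Longrightarrow\ \Psi(x_{n+1})\le\Psi(x_n)-\kappa\alpha_n.\tag{7}$$

Otherwise, along a subsequence, $\Psi(x_{n+1})\ge\varepsilon$ and $\limsup(c\|u_n\|^2/\alpha_n+\beta_n)\le0$. Along it, $\|u_n\|\to0$ and $\limsup\beta_n\le0$. After a further extraction, $x_n$, $y_n$ and $x_{n+1}$ tend to one point $x^*\ne\bar x$. By (5) and closedness of the graph, $x^*\in\mathbb S$. Thus

$$\langle F(x^*),-\exp_{x^*}^{-1}\bar x\rangle\ge\langle F(\bar x),\exp_{\bar x}^{-1}x^*\rangle+\sigma d^2(x^*,\bar x)>0.$$

So $\beta_n$ has a positive limit along the subsequence, a contradiction.

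By (7) and $\sum\alpha_n=\infty$, we have $\Psi(x_n)<\varepsilon$ for arbitrarily large $n$. By (7) again, this inequality then persists. Hence $x_n\to\bar x$. $\square$

*Remark 3.5* (a) The condition $|\alpha_n-\alpha_{n+1}|/\alpha_n^2\to0$, called (H4) in [1], was not used.

(b) If $\alpha_n\equiv0$ and $\nu<\sqrt{a/b}$, boundedness need not be assumed. Indeed, (6) then holds from some index on, for all centers $z\in\mathbb S$. The sequence is eventually Fejér monotone and $\|u_n\|\to0$, so it converges to a point of $\mathbb S$.

## 4 Periodic orbits and their stabilization

In this section $A$ and $B$ are smooth and single-valued. Put

$$\Xi(x,y)=-\exp_x^{-1}y-P_{x,y}A(y).$$

For $\lambda_n=1$ and $\alpha_n=0$, relations (2) and (3) for a step $x\mapsto y\mapsto x^+$ are equivalent to

$$B(x)=\Xi(x,y),\qquad(A+B)(y)=\exp_y^{-1}x-\exp_y^{-1}x^+.\tag{8}$$

Let $\Xi_1$ be the covariant derivative of $\Xi$ in $x$, and let $\Xi_2:T_y\mathbb M\to T_x\mathbb M$ be its derivative in $y$. Let $Q$ be the differential of $\exp_y^{-1}$ at $x$.

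**Definition 4.1** A *cycle* of $(A,B)$ consists of $2N$ distinct points $\hat x_n,\hat y_n$, where $n\in\mathbb Z/N\mathbb Z$ and $N\ge2$, such that each triple $(\hat x_n,\hat y_n,\hat x_{n+1})$ satisfies (8). Its *ratio* is $\max_n d(\hat y_n,\hat x_{n+1})/d(\hat y_n,\hat x_n)$. It is *regular* if

$$\Xi_1>0\quad\text{and}\quad-Q\Xi_2>0\tag{9}$$

at every pair $(\hat x_n,\hat y_n)$.

*Remark 4.2* (a) If $A=\mathbf0$, then (9) always holds. Indeed, $\Xi_1=\operatorname{Hess}\frac12d^2(\cdot,y)$, and the symmetry of the mixed derivatives of $\frac12d^2$ gives $-Q\Xi_2=QQ^*$.

(b) At $x=y$ we have $\Xi_1=\mathrm{Id}$ and $-Q\Xi_2=\mathrm{Id}+\nabla A$. So (9) holds there if $A$ is monotone.

**Proposition 4.3** *Let $A$ be monotone, let $B$ be Lipschitz with $\nabla B>0$, and let $A(o)=B(o)=\mathbf0$. Suppose that $(A,B)$ has a regular cycle of ratio less than $\nu$ in the open ball $\mathcal B$ of radius $D<\infty$ about $o$. Then $B$ can be modified, keeping these properties, so that the following holds for some $\varepsilon>0$ and some nonempty open set $U$. If*

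$$\lambda_0=1,\qquad\sum q_n\le\varepsilon,\qquad\sup_n\alpha_n\cdot\sup_{\mathcal B}\|F\|\le\varepsilon,\tag{10}$$

*then every $x_0\in U$ starts a nonconvergent run with tolerance $\nu$ and radius less than $D$. In particular, $\nu_c(\mathbb M,D)\le\nu$.*

*Proof* By Lemma 2.3, we may prescribe any positive derivatives of $B$ at the $2N$ points, without changing its values there or at $o$. Strict monotonicity gives $\mathbb S=\{o\}$, so $\bar x=o$.

Fix $n$. By (9), $\Xi_2$ is invertible, so the first equation in (8) defines $y$ as a smooth function of $x$ near $\hat x_n$. Prescribe $\nabla B(\hat x_n)=\Xi_1-s\,\mathrm{Id}$, which is positive for small $s>0$. Variations of $x$ and $y$ then satisfy $\dot x=-s^{-1}\Xi_2\dot y$. Differentiating $x^+=\exp_y(\exp_y^{-1}x-A(y)-B(y))$ gives

$$\dot x^+=\mathcal D\big(Q\dot x+H\dot y-\nabla B(\hat y_n)\dot y\big).$$

Here $\mathcal D$ is the invertible differential of $\exp_{\hat y_n}$ at $\exp_{\hat y_n}^{-1}\hat x_{n+1}$, and the endomorphism $H$ depends only on the cycle and on $A$. Prescribe

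$$\nabla B(\hat y_n)=H-s^{-1}Q\Xi_2,$$

which is positive for small $s$ by (9). Then the map $x\mapsto x^+$ has zero differential at $\hat x_n$. Do this for every $n$.

By the implicit function theorem, the step (2)–(3) also depends smoothly on the stepsize $\lambda$ near $1$ and on the vector $f=\alpha F(x)$ near $\mathbf0$. At the cycle, the quotient in (4) exceeds $1$. Hence we can choose first $r>0$ and then $\varepsilon>0$ with the following property. Whenever $d(x,\hat x_n)<r$, $|\lambda-1|\le\varepsilon$ and $\|f\|\le\varepsilon$,

- $d(x^+,\hat x_{n+1})<r$;
- the quotient in (4) exceeds $1+\varepsilon$;
- $x$ and $y$ lie in a fixed compact subset of $\mathcal B$.

We also take the closed $r$-balls about the points $\hat x_n$ to be disjoint. Let $U$ be the open $r$-ball about $\hat x_0$. Under (10), induction gives $\lambda_{n+1}=\lambda_n+q_n$ and $d(x_n,\hat x_n)<r$ for all $n$. So the run does not converge. $\square$

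*Remark 4.4* (a) Dividing $A,B,F$ by $k>0$ and multiplying $\lambda_0$ and all $q_n$ by $k$ leaves the iterates unchanged. So the failure occurs for any prescribed sequences satisfying (C3) and (C4), once $\lambda_0$ and the scale of the fields are chosen suitably. In particular, (H4) does not prevent it.

(b) The proof includes the unregularized case $\alpha_n\equiv0$. It also covers backtracking from the trial stepsize $1$ with the test $\lambda\|P_{y,x}B(x)-B(y)\|\le\nu\,d(x,y)$, because the first trial is always accepted.

## 5 Symmetric Hadamard manifolds

Write the metric of $\mathbb H^2\times\mathbb R$ as

$$\cosh^2\rho\,dt^2+d\rho^2+dz^2,\qquad(t,\rho,z)\in\mathbb R^3.$$

We denote points by $(\zeta,\rho)$ with $\zeta=t+iz$, and put $o=(0,0)$. The plane $\Pi=\{\rho=0\}$ is flat and totally geodesic, and the map $(\zeta,\rho)\mapsto\zeta$ is nonexpansive.

Our cycle follows a slow rotation of $\Pi$ with long steps. On one arc, the short correction (3) lifts the iterate to height $\delta$. This lengthens the hyperbolic part of the next step by about $\log\cosh\delta$, however long that step is. These gains compensate for the contraction of the method.

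Let $y=(\zeta,0)$ and $x=(\xi,\rho)$. Put $s=\operatorname{Re}(\xi-\zeta)$, and define $\ell\ge0$ by $\cosh\ell=\cosh s\cosh\rho$. The formulas for hyperbolic right triangles give

$$\exp_y^{-1}x=\left(\xi-\zeta+E(s,\rho),\ \frac{\ell\sinh\rho}{\sinh\ell}\right),\qquad E(s,\rho)=\frac{\ell\tanh s}{\tanh\ell}-s.\tag{11}$$

The function $E$ is smooth, odd in $s$ and even in $\rho$, and $E(s,0)=0$. Hence $E=O(|s|\rho^2)$ near the origin. Also, $E(s,\rho)\to\log\cosh\rho$ as $s\to+\infty$.

Put $\eta=\log\cosh\delta=\delta^2/2+O(\delta^4)$. Fix $\delta>0$, once and for all, so small that

$$\sup_{|s|\le7\eta}|E(s,\delta)|\le\frac\eta{200},\qquad7\eta+\delta<1,\qquad\kappa:=6\eta-(\sinh2\delta+\eta)\tanh\delta>0.\tag{12}$$

The last condition can be met because $\kappa=\delta^2+O(\delta^3)$. For a large integer $N$, put

$$\phi=\frac{2\pi}N,\qquad\mu=-i\phi+\left(\tfrac12-i\right)\phi^2.$$

Let $I\subset\mathbb Z/N\mathbb Z$ consist of the residues of the integers $n$ with $|n|\le N/16$, and let $\chi_n$ be the indicator of $I$. All asymptotic notation in the next two lemmas refers to $N\to\infty$.

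**Lemma 5.1** *For all large $N$ there are $\xi_n,\zeta_n\in\mathbb C$, $n\in\mathbb Z/N\mathbb Z$, with the following properties, where $s_n=\operatorname{Re}(\xi_n-\zeta_n)$ and $s_n'=\operatorname{Re}(\xi_{n+1}-\zeta_n)$.*

(a) *For every $n$,*

$$\xi_n-\zeta_n=\mu\xi_n+5\eta\chi_n,\qquad\xi_n-\xi_{n+1}+E(s_n,\delta\chi_n)-E(s_n',\delta\chi_{n+1})=\mu\zeta_n.$$

(b) *For every $n$, $\eta/20\le\phi^2|\xi_n|\le\eta/10$ and $|\xi_{n+1}-\zeta_n|\le7\eta$. For $n\in I$, $s_n\ge\eta/(60\phi)$.*

(c) *The points $\hat x_n=(\xi_n,\delta\chi_n)$, $\hat y_n=(\zeta_n,0)$ and $o$ are pairwise distinct.*

*Proof* Let $\mathcal K$ be the cube of all real vectors $(k_n)$ with $|k_n-\eta\chi_n|\le\eta/100$. For $k\in\mathcal K$, consider the periodic linear system

$$\zeta_n=(1-\mu)\xi_n-5\eta\chi_n,\qquad\xi_{n+1}=\xi_n-\mu\zeta_n+k_n.\tag{13}$$

It gives $\xi_{n+1}=m\xi_n+k_n+5\eta\mu\chi_n$, where

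$$m=1-\mu+\mu^2=e^{i\phi}\big(1-(1-i)\phi^2+O(\phi^3)\big).$$

Thus $1-m^N=2\pi(1-i)\phi+O(\phi^2)$, and $m^j=e^{ij\phi}(1+O(\phi))$ for $0\le j\le N$. The unique periodic solution is

$$\xi_n=\frac1{1-m^N}\sum_{j=0}^{N-1}m^j(k_{n-1-j}+5\eta\mu\chi_{n-1-j}).$$

Uniformly on $\mathcal K$, it satisfies

$$\phi^2\xi_n=\frac{e^{i(n\phi+\pi/4)}}{\sqrt2}\,\hat k+O(\phi),\qquad\hat k=\frac1N\sum_je^{-ij\phi}k_j.\tag{14}$$

We have $N^{-1}\sum_{j\in I}e^{-ij\phi}\to\sin(\pi/8)/\pi=0.1218\ldots$. So, for large $N$,

$$0.11\eta\le|\hat k|\le0.14\eta,\qquad|\arg\hat k|\le0.09.$$

This gives the bounds on $|\xi_n|$. For $n\in I$, the main term in (14) has argument in $[0.3,1.3]$, so $\phi^2\operatorname{Im}\xi_n\ge\eta/50$. Since $s_n=\phi\operatorname{Im}\xi_n+O(1)$, the bound on $s_n$ follows. Moreover, (13) gives

$$\xi_{n+1}-\zeta_n=\mu^2\xi_n+5\eta(1+\mu)\chi_n+k_n,\tag{15}$$

which has modulus at most $7\eta$. Hence (b) holds for every $k\in\mathcal K$.

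By (b), (12) and the limit $E(s,\delta)\to\eta$, the continuous map

$$k\longmapsto\big(E(s_n,\delta\chi_n)-E(s_n',\delta\chi_{n+1})\big)_n$$

sends $\mathcal K$ into itself for large $N$. A fixed point, given by Brouwer's theorem, yields (a).

It remains to prove (c). By (b), none of the points $\hat x_n,\hat y_n$ is $o$. The argument of $\xi_n$ increases by $\phi+O(\phi^2)$ at each step, hence by exactly $2\pi$ in one period. Also, $\arg\zeta_n=\arg\xi_{n+1}+O(\phi^2)$. So the only possible coincidence is $\hat y_n=\hat x_{n+1}$ with $n+1\notin I$. If $n\notin I$, then $k_n=0$, and (15) equals $\mu^2\xi_n\ne0$. If $n\in I$, the imaginary part of (15) is $-\phi^2\operatorname{Im}\xi_n+O(\phi)\ne0$. $\square$

**Lemma 5.2** *For all large $N$, there is a smooth strongly monotone field $V$ on $\mathbb H^2\times\mathbb R$ with $V(o)=\mathbf0$ such that the points of Lemma 5.1 form a cycle of $(\mathbf0,V)$. Its ratio is $O(1/N)$, and it lies within distance $O(N^2)$ of $o$.*

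*Proof* By Lemma 5.1, $d(\hat y_n,\hat x_{n+1})\le7\eta+\delta<1$, while $d(\hat x_n,\hat y_n)\ge|\mu\xi_n|-5\eta$ is at least a constant multiple of $N$. Together with $|\xi_n|=O(N^2)$, this gives the last assertion. By (8), we must arrange

$$V(\hat x_n)=-\exp_{\hat x_n}^{-1}\hat y_n,\qquad V(\hat y_n)=\exp_{\hat y_n}^{-1}\hat x_n-\exp_{\hat y_n}^{-1}\hat x_{n+1}.\tag{16}$$

We construct $V$ as a sum of three fields.

*Step 1: the components along $\Pi$.* Let

$$V_1=\operatorname{Re}(\mu\zeta)\,\partial_t+\operatorname{Im}(\mu\zeta)\,\partial_z+\sinh(2\rho)\,\partial_\rho.$$

For a vector $X$ with coordinates $(X_t,X_\rho,X_z)$, put $\omega=X_t+iX_z$. The fields $\partial_t$ and $\partial_z$ are Killing, and $\operatorname{Hess}\rho=\sinh\rho\cosh\rho\,dt^2$. Therefore

$$\langle\nabla_XV_1,X\rangle=\frac{\phi^2}2|\omega|^2+\sinh^2\rho\,\operatorname{Re}(\mu\omega)X_t+2\cosh(2\rho)X_\rho^2+2\sinh^2\rho\cosh^2\rho\,X_t^2.$$

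The second term is at least $-|\mu|^2|\omega|^2/4-\sinh^4\rho\,X_t^2$, and $|\mu|^2\le3\phi^2/2$ for large $N$. Since $\|X\|^2=|\omega|^2+\sinh^2\rho\,X_t^2+X_\rho^2$, we obtain

$$\langle\nabla_XV_1,X\rangle\ge\frac{\phi^2}8\|X\|^2.$$

By Lemma 5.1(a) and (11), $V_1$ satisfies (16) at $\hat x_n$ for $n\notin I$. It also has the required component along $\Pi$ at every $\hat y_n$.

*Step 2: the components normal to $\Pi$.* Let $r_n$ be the $\rho$-component required at $\hat y_n$ in (16). By (11), the $\rho$-component of $\exp_{\hat y_n}^{-1}\hat x_n$ is nonnegative and tends to zero uniformly in $n$. That of $\exp_{\hat y_n}^{-1}\hat x_{n+1}$ lies in $[0,1)$. Hence $-1<r_n<\eta$.

Take a smooth nondecreasing $S:\mathbb R\to[-1,\eta]$ with $S(0)=0$ that equals $-1$ near $-\infty$ and $\eta$ near $+\infty$. By Lemma 5.1(c), there is a smooth compactly supported $\gamma:\mathbb C\to\mathbb R$ with

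$$S(\gamma(\zeta_n))=r_n\ \text{ for all }n,\qquad\gamma(\xi_n)=0\ \text{ for }n\notin I,\qquad\gamma(0)=0.$$

Put $V_2=S(\rho/\varepsilon+\gamma(\zeta))\,\partial_\rho$. Then

$$\langle\nabla_XV_2,X\rangle=S'\cdot\big(X_\rho^2/\varepsilon+d\gamma(\omega)X_\rho\big)+S\cdot\sinh\rho\cosh\rho\,X_t^2.$$

The first term is at least $-\varepsilon S'\,d\gamma(\omega)^2/4$. The second can be negative only where $|\rho|\le\varepsilon\sup|\gamma|$. So the sum is at least $-C_N\varepsilon\|X\|^2$, with $C_N$ independent of $\varepsilon$.

For small $\varepsilon$, the field $V_1+V_2$ is therefore strongly monotone. It vanishes at $o$ and satisfies (16) except at the points $\hat x_n$ with $n\in I$. At these points, $V_2=\eta\,\partial_\rho$.

*Step 3: the lifted points.* For $n\in I$, let

$$v_n=-\exp_{\hat x_n}^{-1}\hat y_n-(V_1+V_2)(\hat x_n).$$

Its $z$-component vanishes by Lemma 5.1(a). So we regard $v_n$ as a tangent vector of $\mathbb H^2$ at the point $p_n$ with coordinates $t=\operatorname{Re}\xi_n$, $\rho=\delta$.

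The functions $\beta_\pm=\log\cosh\rho\pm t$ have unit gradients. Let $\ell$ be the distance to a point $(t_0,0)$ of the axis $\{\rho=0\}$, and put $s=t-t_0$. Differentiating $\cosh\ell=\cosh s\cosh\rho$ gives

$$\operatorname{grad}\ell=\coth\ell\left(\frac{1+\tanh s}2\operatorname{grad}\beta_++\frac{1-\tanh s}2\operatorname{grad}\beta_-\right).\tag{17}$$

For the axis point corresponding to $\hat y_n$, we have $\ell=s_n+\eta+O(e^{-2s_n})$ at $p_n$. Hence

$$v_n=(s_n+\eta)\operatorname{grad}\beta_+-(s_n-5\eta)\partial_t-(\sinh2\delta+\eta)\partial_\rho+o(1).$$

Consequently, $\|v_n\|=O(N)$ and

$$d\beta_+(v_n)=\kappa+o(1),\qquad d\beta_-(v_n)=2s_n\tanh^2\delta+O(1).$$

Both exceed $\kappa/2$ for large $N$. By (17), $\langle v_n,e\rangle\le-\kappa/2$ for every unit vector $e$ pointing from $p_n$ to a point of the axis.

Now let $j\in I\setminus\{n\}$. On $I$ we have $\operatorname{Re}(\xi_l-\xi_{l+1})=s_l-s_l'\ge\eta/(60\phi)-7\eta$. So $d(p_n,p_j)$ is at least a constant multiple of $N$. By the hyperbolic law of sines, the angle at $p_n$ between $p_j$ and its projection on the axis is exponentially small in $N$. Since $\|v_n\|=O(N)$, we conclude that

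$$\langle v_n,\exp_{p_n}^{-1}p\rangle<0$$

whenever $p$ is the $\mathbb H^2$-component of $o$ or of a cycle point other than $\hat x_n$.

These finitely many points thus lie strictly on one side of the geodesic through $p_n$ orthogonal to $v_n$. Translate this geodesic slightly along the geodesic from $p_n$ in the direction $-v_n$. The signed distance $\ell_n$ from the new geodesic is negative at all those points and positive at $p_n$, where its gradient is $v_n/\|v_n\|$. Moreover, $\operatorname{Hess}\ell_n\ge0$ where $\ell_n\ge0$.

Choose a smooth convex $\vartheta_n$ that vanishes on $(-\infty,0]$ and has $\vartheta_n'(\ell_n(p_n))=\|v_n\|$. Then $\vartheta_n\circ\ell_n$ is a smooth convex function on $\mathbb H^2\times\mathbb R$. Its gradient is $v_n$ at $\hat x_n$, and is zero at $o$ and at the other cycle points. The field

$$V=V_1+V_2+\sum_{n\in I}\operatorname{grad}(\vartheta_n\circ\ell_n)$$

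has all the required properties. $\square$

Distances to hyperbolic half-spaces, as in Step 3, also serve as building blocks in [4].

**Theorem 5.3** *Let $\mathbb M$ have curvature bounded below and contain a totally geodesic copy of $\mathbb H^2\times\mathbb R$, up to scaling. There are constants $c,C>0$, depending only on $\mathbb M$, such that the following assertions hold.*

(a) *For every $\nu\in(0,1)$ there is a smooth, Lipschitz, strictly monotone field $B$ with a zero such that the conclusion of Proposition 4.3 holds with $A=\mathbf0$ and $D=C\nu^{-2}$.*

(b) *For $1\le D<\infty$,*

$$cD^{-1/2}\le\nu_c(\mathbb M,D)\le CD^{-1/2}.$$

*In particular, $\nu_c(\mathbb M,\infty)=0$.*

*Proof* Rescale the metric so that the hyperbolic factor has curvature $-1$. Apply Lemma 5.2 with $N=\lceil C_0/\nu\rceil$, where $C_0$ is a large absolute constant. The cycle has ratio less than $\nu$ and lies within distance $O(\nu^{-2})$ of $o$. Extend $V$ by Lemma 2.2 from a ball about $o$ containing the cycle. Relations (16) persist because the submanifold is totally geodesic. The cycle is regular by Remark 4.2(a), so Proposition 4.3 gives (a).

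After enlarging $C$, the upper bound in (b) follows from (a) and $\nu_c\le1$. The lower bound is Theorem 3.4 with $a=0$. $\square$

**Corollary 5.4** *Let $\mathbb M$ be a symmetric Hadamard manifold.*

(a) *If $\mathbb M$ has constant curvature, then $\nu_c(\mathbb M,\infty)=1$.*

(b) *If $\mathbb M$ has rank one, then $\nu_c(\mathbb M,\infty)\ge1/\sqrt2$.*

(c) *If $\mathbb M$ is nonflat and has rank at least two, then the conclusions of Theorem 5.3 hold.*

*Proof* For (a), use Theorem 3.4 with $a=b$, or with $a=0$ and $b\to0$ in the flat case. For (b), a nonflat space of rank one has curvature in $[-4,-1]$ after scaling. For (c), the tangent space of a maximal flat, together with one vector of a restricted root space, spans a Lie triple system. The corresponding totally geodesic submanifold is the product of a hyperbolic plane and a Euclidean space of dimension $\operatorname{rank}\mathbb M-1$. See [6] for these facts. $\square$

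*Example 5.5* The positive definite $2\times2$ matrices, with the metric $\langle U,W\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}W)$, form a rescaled $\mathbb H^2\times\mathbb R$. The map $X\mapsto\operatorname{diag}(X,\mathrm{Id})$ embeds them totally geodesically in the positive definite matrices of any larger order. So no tolerance makes Algorithm RT converge for all admissible data on any of these manifolds.

**Corollary 5.6** *For every $\nu\in(0,1)$, there are a three-dimensional Hadamard manifold and data satisfying all the hypotheses of [1, Theorem 4.6] for which Algorithm RT does not converge.*

*Proof* Take a cycle of ratio less than $\nu$ from Lemma 5.2, inside an open ball of radius $R$ about $o$. Replace $\mathbb H^2$ by the plane with metric $dr^2+j(r)^2d\theta^2$, where $j$ is smooth and convex, equals $\sinh r$ on $[0,R+1]$, and is eventually affine. The ball is unchanged, so Lemma 2.2 and Proposition 4.3 apply to the new product.

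Since $rj'/j$ is bounded, $F(x)=-\varepsilon'\exp_x^{-1}o$ is strongly monotone and globally Lipschitz. Take $A=\mathbf0$, $\lambda_0=1$, $q_n=0$, $\alpha_n=(n+1)^{-1/2}$ and $\varepsilon'>0$ small. $\square$

## 6 Hadamard manifolds with pinched curvature

We now show that the constant in Theorem 3.4 is sharp. By scaling, assume $b=1$. Let $\mathbb M_a$ be $\mathbb R^2\times\mathbb R^2$, with polar coordinates $(\rho,\theta_1)$ and $(t,\theta_2)$, and with the metric

$$d\rho^2+f_1^2\,d\theta_1^2+\cosh^2\rho\,dt^2+f_2^2\,d\theta_2^2,\qquad f_1=\frac{\sinh a\rho}a,\quad f_2=\cosh\rho\sinh t.$$

Metrics of this form appear in [5]. This one is the warped product of the plane of curvature $-a^2$ with $\mathbb H^2$, with warping function $\cosh\rho$. By the formulas of Bishop and O'Neill [2], its curvature operator is diagonal on the coordinate planes, with sectional curvatures

$$-a^2,\qquad-1,\qquad-a\coth(a\rho)\tanh\rho=-\tau(\rho)^2.$$

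Hence $\mathbb M_a$ is a Hadamard manifold with curvature in $[-1,-a^2]$.

The torus $G$ of rotations in $\theta_1$ and $\theta_2$ acts isometrically and fixes the origin $o$. Put $e_i=\partial_{\theta_i}/f_i$ and $N_i=\operatorname{grad}\log f_i$, and call the span of $\partial_\rho$ and $\partial_t$ *horizontal*. We shall use two formulas. First,

$$\nabla_X\partial_{\theta_i}=f_i\big(\langle N_i,X\rangle e_i-\langle e_i,X\rangle N_i\big).\tag{18}$$

Second, let $\Phi$ be a $G$-invariant function. Its Hessian has no mixed terms between horizontal vectors and $e_1,e_2$. Its horizontal block is the Hessian in the hyperbolic plane $d\rho^2+\cosh^2\rho\,dt^2$, and

$$\operatorname{Hess}\Phi(e_i,e_j)=\delta_{ij}\,d\Phi(N_i).\tag{19}$$

**Theorem 6.1** *For $0\le a\le b=1$ and $0<D\le\infty$,*

$$\tau(D)\le\nu_c(\mathbb M_a,D)\le\tau(D)\coth D.$$

*Proof* The lower bound is Theorem 3.4. For the upper bound, let $\tau(D)\coth D<\nu<1$. Choose a finite $R<D$ such that $\kappa_1=a\coth aR$ and $\kappa_2=\tanh R$ satisfy $\kappa_1/\kappa_2<\nu^2$. Fix a point $p$ with $\rho=R$ and with $t=t_p>0$ so small that $d(p,o)<D$. Choose $\beta,\gamma>0$ with

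$$\beta^2\kappa_2>\kappa_1,\qquad\beta^2+\gamma^2<\nu^2.$$

*Step 1: the infinitesimal step.* At $p$, put

$$u=e_1+\gamma\partial_\rho,\qquad w=-\gamma^2e_1+\beta e_2+\gamma\partial_\rho.$$

Then $\|w\|^2\le(\beta^2+\gamma^2)\|u\|^2<\nu^2\|u\|^2$. Let $K$ and $T$ be the Killing fields of $G$ with

$$K(p)=-\frac\gamma{\kappa_1}e_1+\frac\beta{\gamma\kappa_2}e_2,\qquad T(p)=u-w.$$

By (18), $\nabla_uK=w$. By (19), every invariant $\Phi$ satisfies

$$\operatorname{Hess}\Phi(w,w)-\operatorname{Hess}\Phi(u,u)=d\Phi(\Delta),\qquad\Delta=\beta^2N_2-(1-\gamma^4)N_1.\tag{20}$$

*Step 2: two convex functions.* The covector dual to $\Delta$ is

$$\big(\beta^2\kappa_2-(1-\gamma^4)\kappa_1\big)d\rho+\beta^2\coth t_p\,dt.$$

It is a positive multiple of $\kappa_2\,d\rho+k\,dt$ for some $k>1$. Choose $t_0\in(0,t_p)$ with $\coth(t_p-t_0)>k$, and put

$$h_0=\cosh\rho\cosh t=\cosh d(\cdot,o),\qquad\ell=\cosh\rho\sinh(t-t_0).$$

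The function $h_0$ is strongly convex. Where $\ell>0$, the horizontal block of $\operatorname{Hess}\ell$ is $\ell$ times the metric, and the entries (19) are nonnegative. Let $\vartheta$ be smooth and convex, zero on $(-\infty,0]$, with $\vartheta'>0$ on $(0,\infty)$. Then $h_1=\vartheta\circ\ell$ is smooth, convex and invariant.

At $p$, the differentials of $h_0$ and $h_1$ are positive multiples of

$$\kappa_2\,d\rho+\tanh t_p\,dt\qquad\text{and}\qquad\kappa_2\,d\rho+\coth(t_p-t_0)\,dt.$$

So their gradients form a basis of the horizontal space, and both coordinates of $\Delta$ in this basis are positive.

*Step 3: the cycle.* For small $\varepsilon>0$, put $B=K+\varepsilon^3\operatorname{grad}h_0$. Choose $g\in G$ of finite order within distance $\varepsilon^2$ of the time-$\varepsilon$ map of $-T$. Consider the equation in $x$

$$P_{p,x}B(x)-B(p)=\exp_p^{-1}(gx).\tag{21}$$

For $\varepsilon=0$ and $g=\mathrm{id}$ it has the solution $x=p$. Its linearization there is $\nabla K(p)-\mathrm{Id}$, which is invertible because $\nabla K$ is skew-symmetric. Since $u-\nabla_uK=T(p)$, the implicit function theorem gives a solution $x$ with

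$$u_\varepsilon:=\exp_p^{-1}x=\varepsilon u+O(\varepsilon^2),\qquad w_\varepsilon:=\exp_p^{-1}(gx)=\varepsilon w+O(\varepsilon^2).$$

For $\Phi=\rho$ and $\Phi=t$ we have $\Phi(x)=\Phi(gx)$. Taylor's formula and (20) therefore give

$$d\Phi(u_\varepsilon-w_\varepsilon)=\tfrac12\varepsilon^2d\Phi(\Delta)+O(\varepsilon^3).$$

By Step 2, $u_\varepsilon-w_\varepsilon$ is the value at $p$ of a field

$$W=T_\varepsilon+c_0\operatorname{grad}h_0+c_1\operatorname{grad}h_1,$$

where $T_\varepsilon=O(\varepsilon)$ is a Killing field of $G$, and $c_0/\varepsilon^2$ and $c_1/\varepsilon^2$ have positive limits. Set

$$A=W-B=(T_\varepsilon-K)+(c_0-\varepsilon^3)\operatorname{grad}h_0+c_1\operatorname{grad}h_1.$$

For small $\varepsilon$ this field is monotone. Moreover, $\nabla B>0$ and $A(o)=B(o)=\mathbf0$.

By (21) and $(A+B)(p)=u_\varepsilon-w_\varepsilon$, the triple $(x,p,gx)$ satisfies (8). Both fields are $G$-invariant, so the same holds along the sequences $\hat x_n=g^nx$ and $\hat y_n=g^np$. Over one period these points are distinct: $g\ne\mathrm{id}$, the action is free near $p$, and $\rho(x)\ne R$ because $\gamma>0$. So they form a cycle.

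For small $\varepsilon$, this cycle has ratio less than $\nu$ and lies in an open ball about $o$ of finite radius at most $D$. As $\varepsilon\to0$, we have $x\to p$ and $A\to-K$ in $C^1$ near $p$. Hence the cycle is regular for small $\varepsilon$, by Remark 4.2(b) and invariance.

Finally, Lemma 2.2 with $\mathbb L=\mathbb M_a$ makes $B$ Lipschitz without changing it on that ball. Proposition 4.3 gives $\nu_c(\mathbb M_a,D)\le\nu$. $\square$

**Corollary 6.2** *The minimum of $\nu_c(\mathbb M,\infty)$ over all Hadamard manifolds with sectional curvature in $[-b^2,-a^2]$ is $\sqrt{a/b}$.*

*Proof* Combine Theorem 3.4 with Theorem 6.1 for $D=\infty$, applied to $\mathbb M_{a/b}$ with its metric divided by $b^2$. $\square$

*Remark 6.3* The examples do not control the global Lipschitz constant of $B$. They therefore concern stepsizes chosen by the local test, and make no claim about stepsizes computed from that constant. We have not determined the exact critical tolerance of the rank-one symmetric spaces of nonconstant curvature, or whether the constant in Corollary 6.2 remains sharp when $A=\mathbf0$.
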